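# A dimension threshold for the convergence of nonautonomous stochastic search to a single minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov-type theorems for nonautonomous stochastic search show that the search approaches the set $A^\star$ of global minima. We ask when this can be improved to convergence to one point. We consider monotone searches on an $n$-dimensional cube which converge in value, and whose transition density from $x$ to a better point $w$ is of order $|w-x|^{-\gamma}$ near $x$ and at most of this order elsewhere. If $\gamma\le\dim A^\star<n$, the improvement fails in general: every subanalytic solution set with at least two points admits an almost surely divergent example. This bound is exact. If the problem function is continuous and subanalytic and $\gamma>\dim A^\star$, then the trajectory almost surely has finite length, although the step sizes need not tend to zero. Smoothness cannot replace subanalyticity. For interior minima, the grenade explosion method with one grenade and uniform shrapnel covering the cube has exactly the critical order $n-1$.

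*Keywords:* Stochastic optimization; Global optimization; Convergence of iterates; Subanalytic function; Grenade explosion method

## 1. Introduction

Many optimization problems have more than one solution. Let $A=[-1,1]^n$, let $f:A\to\mathbb R$ be continuous with $\min f=0$, and put

$$A^\star=\{x\in A: f(x)=0\}.$$

Symmetries, redundant parameters and underdetermined equations all lead to sets $A^\star$ with many points, often of positive dimension and with singularities. Stochastic methods for such problems include evolution strategies, improving hit-and-run [15] and the grenade explosion method (GEM) [2]. They can be written as recursions

$$X_{t+1}=T_t(X_t,Y_t) \tag{1.1}$$

driven by independent random variables $Y_t$.

Tarłowski [13] gave general conditions under which (1.1) is attracted by $A^\star$, and applied them to GEM and to elitist evolution strategies. His conditions, unlike the classical ones [10], do not require a neighbourhood of $A^\star$ to be reachable in one step. For a monotone method the conclusion amounts to $f(X_t)\to0$ almost surely. It leaves open whether the method ever settles on a solution. We determine how far the conclusion can be strengthened in this direction.

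The relevant parameter is suggested by GEM, whose proposal density is unbounded at the current point. Suppose that the density behaves like $|w-x|^{-\gamma}$. For subanalytic problems with several solutions, we show that convergence to one point is guaranteed exactly when

$$\gamma>\dim A^\star. \tag{1.2}$$

The closest earlier results are those based on the Łojasiewicz gradient inequality. They give convergence of the iterates for descent methods [1,3] and for stochastic gradient methods with vanishing gains [12]. They rely on a relation between the step and the gradient, which is absent when every improving proposal is accepted. For random search, Zhou and Spall [17] prove convergence of the iterates under noise, assuming a unique minimum. For evolution strategies with step-size adaptation, Glasmachers [6] and He [7] obtain stationarity along a subsequence, and Gissler [5] proves local convergence to a minimum by comparison with its quadratic model. Singular proposal densities are a known way to accelerate monotone search; see the account of Tikhomirov's work in [16]. To our knowledge, the threshold (1.2) has not been identified before.

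The threshold has a simple explanation. At distance $h$ from a nondegenerate $k$-dimensional manifold of minima, a successful proposal of length about $r\ge h$ has probability about $h^{n-k}r^{k-\gamma}$. Short moves therefore prevail when $\gamma>k$. The difficulty is that a general sublevel set has parts which shrink at different speeds, and the search can jump between them. We describe these parts by resolution of singularities, following the classical computation of the volume of sublevel sets (see [14]). We then show that two large moves would have to be separated by a move of the next smaller scale. Iterating this requires more moves than the decrease of $f$ allows.

Section 2 states the main results. Sections 3 and 4 contain the geometric and probabilistic tools, and Section 5 completes the proofs. Section 6 treats GEM, and Section 7 treats two other methods. The last two sections can be read directly after Section 2.

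## 2. Theorems 1, 2 and 3

We write $B(x,r)$ for the closed Euclidean ball and $|E|$ for Lebesgue measure. The letters $c,C$ denote positive constants which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. A function is *subanalytic* if its graph is a subanalytic set [4]. Examples are semialgebraic functions, which may be nonsmooth, and functions analytic near $A$.

Let $X_t\in A$ be adapted to a filtration $(\mathcal F_t)$, and let $0\le\gamma<n$. We use two assumptions.

**(M)** Almost surely, for every $t$ we have $f(X_t)>0$ and either $X_{t+1}=X_t$ or $f(X_{t+1})<f(X_t)$. Moreover, $f(X_t)\to0$ almost surely.

**(O$_\gamma$)** There are constants $K,L,y_0>0$ and $\mathcal F_t$-measurable variables $\kappa_t\ge0$ such that, whenever $f(X_t)<y_0$, the conditional law of $X_{t+1}$ satisfies

$$\kappa_t\int_{E\cap B(X_t,L)}\frac{dw}{|w-X_t|^{\gamma}}\le P(X_{t+1}\in E\mid\mathcal F_t)\le K\kappa_t\int_E\frac{dw}{|w-X_t|^{\gamma}} \tag{2.1}$$

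for all Borel sets $E\subset\{w\in A:f(w)<f(X_t)\}$.

We call $\gamma$ the *order* of the search and $L$ its *range*. The range may be arbitrarily small, and the process need not be homogeneous or Markov.

**Example 1.** Let $|A^\star|=0$ and $f(X_0)>0$. Let $Y_t$ be independent of $\mathcal F_t$, with a density $g_t$ such that

$$c|z|^{-\gamma}\mathbf 1_{\{|z|\le L\}}\le g_t(z)\le C|z|^{-\gamma}.$$

Accept $X_t+Y_t$ if it belongs to $A$ and is strictly better than $X_t$. Then (O$_\gamma$) holds. Assumption (M) holds if every $x\notin A^\star$ has a better point at distance less than $L$, which is a descent condition of the kind used in [13]. Indeed, by compactness, from each set $\{f\ge y\}$ with $y>0$ a fixed improvement has probability bounded below. In particular, (M) holds if $L\ge\operatorname{diam}A$.

For a subanalytic set $A^\star$ of dimension $k$, let $A_k^\star$ be the closure of the set of points near which $A^\star$ is a $k$-dimensional $C^1$ submanifold. This set is infinite if $k\ge1$, and equals $A^\star$ if $k=0$.

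**Theorem 1.** *Let $A^\star$ be subanalytic of dimension $k<n$, and let $f\asymp\operatorname{dist}(\cdot,A^\star)^\alpha$ for some $\alpha>0$. Assume (M) and (O$_\gamma$) with $\gamma\le k$.*

*(a) If $L\ge\operatorname{diam}A$, then almost surely every point of $A_k^\star$ is a limit point of $(X_t)$.*

*(b) If $k\ge1$ and $A^\star=A_k^\star$, then $(X_t)$ diverges almost surely, whatever the range.*

The next theorem shows that no subanalytic counterexample exists for a larger order, however degenerate the minima are.

**Theorem 2.** *Let $f$ be continuous and subanalytic. Assume (M) and (O$_\gamma$) with $\gamma>\dim A^\star$. Then*

$$\sum_{t=0}^\infty|X_{t+1}-X_t|<\infty\quad\text{almost surely}.$$

*In particular, $X_t$ converges almost surely to a random point of $A^\star$.*

**Corollary.** *Let $Z\subset A$ be a compact subanalytic set with at least two points and $\dim Z<n$, and let $0\le\gamma<n$. The following are equivalent:*

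1. *for every continuous subanalytic $f$ with $A^\star=Z$, every search satisfying (M) and (O$_\gamma$) converges almost surely;*
2. *$\gamma>\dim Z$.*

One implication is Theorem 2. For the other, apply Theorem 1(a) to the subanalytic function $\operatorname{dist}(\cdot,Z)$ and to Example 1 with $L=\operatorname{diam}A$.

The last theorem concerns the regularity of $f$, and here we do not normalize $\min f$. A *black-box method* chooses points $W_t\in A$ as measurable functions of a random seed and of $f(W_0),\dots,f(W_{t-1})$. Its state $X_t$ is a best point among $W_0,\dots,W_t$.

**Theorem 3.** *Suppose that a black-box method satisfies $f(X_t)\to\min f$ almost surely for every $f\in C^\infty(A)$. Then there is $f\in C^\infty(A)$ with exactly two global minima, both of which are almost surely limit points of $(X_t)$.*

This applies to Example 1 with $L\ge\operatorname{diam}A$. Hence Theorem 2 fails for smooth functions at every order, even when $\dim A^\star=0$.

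## 3. Sublevel sets of subanalytic functions

Let $G\subset A$ be a finite union of closed $n$-dimensional cubes which meets $A^\star$. For $r\ge0$ and $x\in A$ define

$$S_\tau=\{w\in G:f(w)<e^{-\tau}\},\qquad V(\tau)=|S_\tau|,$$

$$q_r(z)=\max(|z|,r)^{-\gamma},\qquad U_r(x,\tau)=\int_{S_\tau}q_r(w-x)\,dw.$$

Moving $x$ by at most $r$ changes $q_r(w-x)$, and hence $U_r(x,\tau)$, by a factor of at most $2^\gamma$. For $0<r\le1$ we have

$$cV(\tau)\le U_r(x,\tau)\le r^{-\gamma}V(\tau). \tag{3.1}$$

A bounded subanalytic set of dimension $k$ is a finite union of Lipschitz graphs over subsets of linear subspaces of dimension at most $k$ [9]. Thus, with $k=\dim A^\star$ and $0<s\le r$,

$$\text{every $s$-separated subset of }A^\star\cap B(x,r)\text{ has at most }C(r/s)^k\text{ points}. \tag{3.2}$$

In the rest of this section $f$ is continuous and subanalytic, and

$$\beta=\gamma-k>0,\qquad\delta=\tfrac12\min(\beta,1).$$

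We use the following standard form of resolution of singularities.

**Charts.** *There are finitely many analytic maps $\pi:[0,1]^n\to G$, each with integer vectors $a\ge0$ and $b\ge\mathbf 1$ and a positive analytic function $g$ on $[0,1]^n$, such that $f(\pi(u))=g(u)u^a$ and*

$$\int_G\varphi(w)\,dw\asymp\sum_\pi\int_{[0,1]^n}\varphi(\pi(u))\,u^{b-\mathbf 1}\,du\qquad\text{for all Borel }\varphi\ge0. \tag{3.3}$$

We recall the derivation. By the uniformization theorem [4, Theorem 0.1], the graph of $f|_G$ is the image of a compact analytic $n$-manifold under an analytic map $(\pi_0,f\circ\pi_0)$. Discard the components on which $\det D\pi_0$ vanishes identically, since their images are null. On the others $f\circ\pi_0\not\equiv0$, because $|A^\star|=0$.

Hironaka's theorem [8], [14, Theorem 2.3] gives, locally, a proper analytic modification after which both $(f\circ\pi_0)\det D\pi_0$ and the Jacobian of the modification are monomials times nonvanishing functions. Each factor then has the same form. Take a finite cover by small coordinate cubes, cut them into orthants and rescale. Almost every point of $G$ has between $1$ and $C$ preimages, by the uniform bound on the number of components of subanalytic fibres [4]. The area formula gives (3.3).

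Charts with $a=0$ miss $S_\tau$ for large $\tau$ and will be ignored. The lemmas below hold for a sufficiently small constant $\sigma>0$, all $\tau$ above a sufficiently large constant $\tau_*$, and all $x\in A$.

**Lemma 1.** *If $e^{-\sigma\tau}\le s\le r$, every $s$-separated subset of $S_\tau\cap B(x,r)$ has at most $C(r/s)^k$ points.*

*Proof.* The Łojasiewicz inequality $\operatorname{dist}(\cdot,A^\star)\le Cf^c$ [4] places $S_\tau$ within distance $e^{-\sigma\tau}/3$ of $A^\star$. Apply (3.2) to the nearest points of $A^\star$. ∎

**Lemma 2.** *If $0<\eta\le1$ and $r\ge\eta e^{-\sigma\tau}$, then $U_r(x,\tau)\le CU_r(x,\tau+\eta)$.*

*Proof.* Fix a chart and put $|a|=\sum a_i$. If $\pi(u)\in S_\tau$, then $u_i\le Ce^{-\tau/|a|}$ for some $i$ with $a_i\ge1$. On the part of $\pi^{-1}(S_\tau)$ where this holds for a given $i$, apply the linear map which multiplies $u_i$ by $e^{-2\eta}$.

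The monomial $u^a$ is multiplied by at most $e^{-2\eta}$, while $\log g$ changes by at most $C\eta u_i\le\eta$. So the image lies in $\pi^{-1}(S_{\tau+\eta})$. The point $\pi(u)$ moves by at most $C\eta u_i\le r$, and the measure $u^{b-\mathbf 1}du$ is multiplied by $e^{-2\eta b_i}\ge c$. Sum over $i$ and over the charts, and use (3.3). ∎

**Lemma 3.** *There are $\lambda>0$ and $\theta\in\{1,\dots,n\}$ with the following properties.*

*(a) $V(\tau)\asymp\tau^{\theta-1}e^{-\lambda\tau}$.*

*(b) If $\tau'\ge\tau$ and $e^{-\sigma\tau}\le r\le1/e$, then*

$$c\le\frac{e^{\lambda\tau'}U_r(x,\tau')}{e^{\lambda\tau}U_r(x,\tau)}\le C(\tau'/\tau)^n.$$

*(c) The set*

$$H_\tau=\{x\in S_\tau: U_{1/\tau}(x,\tau')<\tau^{\beta/2}V(\tau')\text{ for some }\tau'\ge\tau\}$$

*satisfies $|H_\tau|\le C\tau^{-\delta}V(\tau)$.*

By right continuity it suffices to use rational $\tau'$ in (c), so $\{(x,\tau):x\in H_\tau\}$ is a Borel set.

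*Proof.* In each chart put $u_i=e^{-v_i}$. The measure becomes $e^{-b\cdot v}dv$ on $[0,\infty)^n$, and the preimage of $S_\tau$ lies between the two sets $\{a\cdot v>\tau\pm C\}$.

For $J\subset\{1,\dots,n\}$ on which $a$ does not vanish identically, let $\lambda_J=\min_{i\in J}b_i/a_i$, and let $\theta_J$ be the number of indices attaining this minimum. The tail estimate for a sum of independent exponential variables gives

$$\int_{\{z\in[0,\infty)^J:\ a\cdot z>s\}}e^{-b\cdot z}\,dz\asymp s^{\theta_J-1}e^{-\lambda_Js},\qquad s\ge1. \tag{3.4}$$

From now on the index $J$ also records the chart. Put $\lambda=\min_J\lambda_J$ and $\theta=\max\{\theta_J:\lambda_J=\lambda\}$. Applying (3.4) with the full index set in each chart proves (a).

Let $\ell=\log(1/r)\in[1,\sigma\tau]$ and $\bar v_i=\min(v_i,\ell)$. Replacing $v$ by $\bar v$ moves the corresponding point of $G$ by at most $C_1r$. Split each chart into cells according to $J=\{i:v_i\ge\ell\}$. For small $\sigma$ we have $a\cdot\bar v\le\tau/4$, so a cell on whose index set $a$ vanishes contributes nothing to $S_\tau$. In any other cell write $v=\bar v+z$. By (3.4), integration over the admissible $z$ gives a quantity comparable to

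$$\tau^{\theta_J-1}e^{-\lambda_J\tau}\,e^{-(b-\lambda_Ja)\cdot\bar v}.$$

Let $\mu_J$ be the image in $G$ of the measure $e^{-(b-\lambda_Ja)\cdot\bar v}\prod_{i\notin J}d\bar v_i$, where $\bar v_i\in[0,\ell)$ for $i\notin J$ and $\bar v_i=\ell$ for $i\in J$. It depends on $r$ but not on $\tau$. We have shown that

$$U_r(x,\tau)\asymp\sum_J\tau^{\theta_J-1}e^{-\lambda_J\tau}\int q_r(w-x)\,\mu_J(dw), \tag{3.5}$$

$$|S_\tau\cap E|\le C\sum_J\tau^{\theta_J-1}e^{-\lambda_J\tau}\,\mu_J\{w:\operatorname{dist}(w,E)\le C_1r\}. \tag{3.6}$$

Every $\mu_J$ has total mass between $r^{C_2}$ and $r^{-C_2}$, where $C_2$ depends only on the charts. Also $c\le q_r\le r^{-\gamma}$ on $A-A$, and $r\ge e^{-\sigma\tau}$. For small $\sigma$, the terms of (3.5) with $\lambda_J>\lambda$ are therefore dominated by those with $\lambda_J=\lambda$. Thus $e^{\lambda\tau}U_r(x,\tau)$ is comparable to a polynomial in $\tau$ of degree less than $n$, with nonnegative coefficients depending only on $x$ and $r$. This proves (b).

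For (c), take $r=1/\tau$, and let $\mu$ be the sum of the $\mu_J$ with $(\lambda_J,\theta_J)=(\lambda,\theta)$. By (3.5), for every $\tau'\ge\tau$,

$$U_r(x,\tau')\ge cV(\tau')\,r^{-\gamma}\mu\big(B(x,(C_1+1)r)\big).$$

For $x\in H_\tau$, this ball therefore has $\mu$-measure at most $Cr^{\gamma-\beta/2}$. By Lemma 1, $H_\tau$ is covered by $Cr^{-k}$ balls of radius $r$ centred in $H_\tau$. Its $C_1r$-neighbourhood thus has $\mu$-measure at most $Cr^{\beta/2}$.

It remains to bound the other terms of (3.6). If $\lambda_J=\lambda$, then $b-\lambda a\ge0$, so $\mu_J$ has mass at most $(\log\tau)^n$. The terms with $\lambda_J>\lambda$ are exponentially smaller than $V(\tau)$. Hence

$$|H_\tau|\le C\big(\tau^{-\beta/2}+\tau^{-1}(\log\tau)^n\big)V(\tau)\le C\tau^{-\delta}V(\tau).\qquad∎$$

**Lemma 4.** *If $e^{-\sigma\tau}\le s\le r$, then*

$$\int_{S_\tau}q_r(w-x)\frac{U_r(w,\tau)}{U_s(w,\tau)}\,dw\le C(s/r)^\beta U_r(x,\tau).$$

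*Proof.* If $B$ is a ball of radius $s$, then $U_s(w,\tau)\ge(2s)^{-\gamma}|S_\tau\cap B|$ on $B$. So the integral of $1/U_s$ over $S_\tau\cap B$ is at most $(2s)^\gamma$. By Lemma 1,

$$\int_{S_\tau\cap B(z,r)}\frac{dw}{U_s(w,\tau)}\le C(r/s)^ks^\gamma=C(s/r)^\beta r^\gamma.$$

Let $\mathcal P$ be a maximal $r$-separated subset of $S_\tau$. The integral in the lemma is at most

$$C(s/r)^\beta r^\gamma\int_{S_\tau}\sum_{z\in\mathcal P}q_r(z-x)q_r(w-z)\,dw. \tag{3.7}$$

One of the distances $|z-x|$ and $|w-z|$ is at least $|w-x|/2$. This gives the familiar inequality of potential theory

$$q_r(z-x)q_r(w-z)\le2^\gamma q_r(w-x)\big(q_r(z-x)+q_r(w-z)\big).$$

Finally, by Lemma 1 and $\gamma>k$, for every $y\in A$,

$$\sum_{z\in\mathcal P}q_r(z-y)\le C\sum_{i\ge0}2^{ik}(2^ir)^{-\gamma}\le Cr^{-\gamma}.$$

Substituting the last two bounds into (3.7) completes the proof. ∎

## 4. Successful steps

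### 4.1. The embedded sequence

Assume (M) and (O$_\gamma$). Take $\tau_*\ge1$ so large that $e^{-\tau_*}<y_0$ and $\{f\le e^{-\tau_*}\}$ lies within $L/2$ of $A^\star$. Let $\zeta_0$ be the first time at which $f(X_t)<e^{-\tau_*}$, and let $\zeta_{j+1}=\min\{t>\zeta_j:X_t\ne X_{\zeta_j}\}$. By (M) these times are finite. Put

$$x_j=X_{\zeta_j},\qquad\tau_j=-\log f(x_j).$$

We call the move from $x_j$ to $x_{j+1}$ *step $j$*, and $\tau_j$ its *level*. The levels increase to infinity.

Write $P_j,\mathbb E_j$ for conditioning on $\mathcal F_{\zeta_j}$. Summing (2.1) over $\zeta_j\le t<\zeta_{j+1}$ gives, for $E\subset\{f<f(x_j)\}$,

$$\bar\kappa_j\int_{E\cap B(x_j,L)}q_0(w-x_j)\,dw\le P_j(x_{j+1}\in E)\le K\bar\kappa_j\int_Eq_0(w-x_j)\,dw, \tag{4.1}$$

where $\bar\kappa_j=\mathbb E_j\sum_{\zeta_j\le t<\zeta_{j+1}}\kappa_t$. The left inequality shows that $\bar\kappa_j$ is finite.

### 4.2. Localization

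For the rest of this section, assume the hypotheses of Theorem 2. Cut $A$ into finitely many closed cubes of diameter at most $L/2$. Fix a nonempty family $\mathcal Q$ of these cubes, each of which meets $A^\star$, and apply Section 3 to their union $G$. There are finitely many such families, so $\sigma$ and $\tau_*$ can be chosen to suit all of them.

Call $Q\in\mathcal Q$ *heavy* if $|S_\tau\cap Q|\asymp V(\tau)$, and let $G^+$ be the union of the heavy cubes. Lemma 3(a), applied to each cube, shows that $G^+\ne\emptyset$ and $|S_\tau\setminus G^+|\le CV(\tau)/\tau$. Hence

$$\widetilde H_\tau=H_\tau\cup(S_\tau\setminus G^+)\qquad\text{satisfies}\qquad|\widetilde H_\tau|\le C\tau^{-\delta}V(\tau). \tag{4.2}$$

Call step $j$ *active* if $\operatorname{dist}(x_j,G^+)\le L/2$. In this case $B(x_j,L)$ contains a heavy cube. For $0\le r\le1$ this ball contributes at least $cV(\tau)$ to $U_r(x_j,\tau)$, while its complement contributes at most $L^{-\gamma}V(\tau)$. So at an active step the ball $B(x_j,L)$ contributes a fixed fraction of $U_r(x_j,\tau)$.

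Let $\xi_j$ be independent uniform variables on $(0,1)$, independent of all $\mathcal F_t$. From now on $P_j,\mathbb E_j$ refer to $\mathcal G_j=\sigma(\mathcal F_{\zeta_j},\xi_0,\dots,\xi_{j-1})$. Define the *size* of step $j$ by

$$R_j=\begin{cases}|x_{j+1}-x_j|\,\xi_j^{-1/\gamma}&\text{if step $j$ is active and }x_{j+1}\in G,\\0&\text{otherwise}.\end{cases}$$

A *run* is an interval of integers on which $R_j>0$. Along a run, $|x_{j+1}-x_j|\le R_j$.

Put $\omega_j=\bar\kappa_j$ at active steps and $\omega_j=0$ otherwise. Since $q_0(z)\min\{1,(|z|/r)^\gamma\}=q_r(z)$, (4.1) gives, for $0<r\le1$,

$$P_j(R_j\ge r,\ x_{j+1}\in E)\le K\omega_j\int_{E\cap S_{\tau_j}}q_r(w-x_j)\,dw, \tag{4.3}$$

$$P_j(R_j\ge r)\asymp\omega_jU_r(x_j,\tau_j). \tag{4.4}$$

It also gives $P_j(\tau_{j+1}-\tau_j>\eta)\ge c\,\omega_jU_0(x_j,\tau_j+\eta)$. By Lemma 2, therefore,

$$P_j(R_j\ge r)\le CP_j(\tau_{j+1}-\tau_j>\eta)\qquad\text{if }0<\eta\le1,\quad\eta e^{-\sigma\tau_j}\le r\le1. \tag{4.5}$$

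### 4.3. Large steps are isolated

Fix $\varepsilon=\delta/(2\gamma)$ and an integer $D\ge2$ with $\varepsilon D\ge2$. For an integer $T$, let

$$I_T=\{j:T\le\tau_j\le T^D\}.$$

**Lemma 5.** *Almost surely, for all sufficiently large $T$ and every run $I\subset I_T$, the sum $\sum_{j\in I}R_j$ with its largest term removed is at most $e^{-\sigma T/2}$.*

*Proof.* Put $N=T^D$ and $\rho=e^{-\sigma T}$.

*Step 1: the truncated sum.* For $j\in I_T$, use (4.5) with $r=\eta\rho$ and integrate over $\eta\in(0,1)$:

$$\mathbb E_j\min(R_j,\rho)\le C\rho\,\mathbb E_j\min(\tau_{j+1}-\tau_j,1).$$

Since $\sum_{j\in I_T}\min(\tau_{j+1}-\tau_j,1)\le N$, for every $i$ we obtain

$$\mathbb E_i\sum_{j\in I_T,\,j\ge i}\min(R_j,\rho)\le CN\rho,\qquad\mathbb E_i\sum_{j\in I_T,\,j\ge i}P_j(R_j\ge\rho)\le CN. \tag{4.6}$$

For $r\ge\rho$ we have $\min(R_j,r)\le(r/\rho)\min(R_j,\rho)$. By Markov's inequality, outside an event of probability $C/N$,

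$$\sum_{j\in I_T}\min(R_j,r)\le N^2r\qquad\text{for all }r\ge\rho. \tag{4.7}$$

*Step 2: close pairs.* Put

$$M=N^{2+(n+4)/\beta},\qquad l_*=\lceil2\log_2N\rceil,\qquad r_l=\rho M^l.$$

For large $T$,

$$N^2r_{l_*}=e^{-\sigma T+O(\log^2T)}\le e^{-\sigma T/2}. \tag{4.8}$$

Fix $0\le l<l_*$, and write $r=r_{l+1}$ and $s=N^2r_l$. A pair $i<j$ in $I_T$ is *$l$-close* if $R_i,R_j\ge r$ and $|x_j-x_{i+1}|\le s$. Let

$$\Psi_i=\frac{U_r(x_{i+1},\tau_i)}{U_s(x_{i+1},\tau_i)}.$$

On the event $\{i,j\in I_T,\ |x_j-x_{i+1}|\le s\}\in\mathcal G_j$, (4.4) and Lemma 3(b) give

$$P_j(R_j\ge r)\le C\frac{U_r(x_j,\tau_j)}{U_s(x_j,\tau_j)}P_j(R_j\ge s)\le CN^n\Psi_i\,P_j(R_j\ge\rho).$$

By (4.6), the expected number of $l$-close pairs with first index $i$, given $\mathcal G_{i+1}$, is at most $CN^{n+1}\Psi_i\mathbf 1_{\{i\in I_T,\,R_i\ge r\}}$. For $i\in I_T$, (4.3), Lemma 4 and (4.4) yield

$$\mathbb E_i\big[\Psi_i\mathbf 1_{\{R_i\ge r\}}\big]\le C(s/r)^\beta P_i(R_i\ge r).$$

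Sum over $i$ and use (4.6) again. The expected number of $l$-close pairs is at most

$$CN^{n+2}(N^2/M)^\beta=CN^{-2}.$$

Thus, outside an event of probability $C/N$, (4.7) holds and there is no $l$-close pair for any $l<l_*$. Since $\sum_TT^{-D}<\infty$, almost surely this is so for all large $T$.

*Step 3: counting.* For such a $T$ and a run $I\subset I_T$, let $n_l$ be the number of $j\in I$ with $R_j\ge r_l$. Between any two steps of $I$ of size at least $r_{l+1}$ there is another step of size at least $r_l$. Otherwise, by (4.7), the two steps would form an $l$-close pair. Hence $n_l-1\ge2(n_{l+1}-1)$.

If $n_{l_*}\ge2$, this gives $n_0\ge2^{l_*}+1>N^2$, which contradicts (4.7) with $r=\rho$. So all steps of $I$ except at most one have size less than $r_{l_*}$. Their sum is bounded by (4.7) and (4.8). ∎

Call step $j$ *long* if $R_j\ge\tau_j^{-\varepsilon}$.

**Lemma 6.** *Almost surely, the following holds for every run whose first index $i$ is sufficiently large.*

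*(a) The steps of the run which are not long have total size at most $C\tau_i^{-\varepsilon}$.*

*(b) If step $i$ is long, this total is at most $1/\tau_i$. Moreover, every other long step $j$ of the run satisfies $\tau_j\ge2\tau_i$ and $\tau_j^{-\varepsilon}\le1/\tau_i$.*

*Proof.* Let $T=\lfloor\tau_i\rfloor$ and $T_m=T^{D^m}$. The sets $I_{T_m}$, $m\ge0$, cover the run. By Lemma 5, the steps of the run in $I_{T_m}$ which are not long have total size at most $e^{-\sigma T_m/2}+T_m^{-\varepsilon}$. Summation gives (a).

A long step in $I_T$ has size at least $T^{-\varepsilon D}>e^{-\sigma T/2}$. So if step $i$ is long, it is the term removed in Lemma 5, and every other long step $j$ of the run has $\tau_j>T^D$. The total in (a) improves to $e^{-\sigma T/2}+CT^{-\varepsilon D}$. Now (b) follows from $\varepsilon D\ge2$. ∎

## 5. Proofs of the theorems

**Proof of Theorem 1.** Use Section 4.1 and take $G=A$. Put $h=e^{-\tau/\alpha}$. The set $S_\tau$ lies between the $ch$- and $Ch$-neighbourhoods of $A^\star$ in $A$. By (3.2),

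$$|S_\tau\cap B(x,r)|\le Ch^{n-k}r^k\qquad(r\ge h).$$

Since $\gamma\le k$, we have $|z|^{-\gamma}\le C|z|^{-k}$ on $A-A$. The ball $B(x,h)$ contributes at most $Ch^{n-k}$ to $U_0(x,\tau)$, and so does each of the $O(\tau)$ surrounding dyadic annuli which meet $A$. Thus

$$U_0(x,\tau)\le C\tau e^{-(n-k)\tau/\alpha}.$$

Put $\psi_j=\bar\kappa_je^{-(n-k)\tau_j/\alpha}$. By (4.1),

$$\mathbb E_j\log\frac{\tau_{j+1}}{\tau_j}\le\frac1{\tau_j}\int_0^\infty P_j(\tau_{j+1}-\tau_j>u)\,du\le\frac{K\bar\kappa_j}{\tau_j}\int_0^\infty U_0(x_j,\tau_j+u)\,du\le C\psi_j.$$

A sum of nonnegative adapted variables is almost surely finite on the event where the sum of their conditional expectations is finite. Since $\tau_j\to\infty$, it follows that $\sum_j\psi_j=\infty$ almost surely.

Cover a neighbourhood of $A^\star$ by finitely many balls $B(z,L/4)$ with $z\in A^\star$. Almost surely one of these centres satisfies

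$$\sum_j\psi_j\mathbf 1_{\{x_j\in B(z,L/4)\}}=\infty. \tag{5.1}$$

Let $O\subset B(z,3L/4)$ be an open ball which meets $A_k^\star$. It contains a piece of a $k$-dimensional manifold in $A^\star$, so $|S_\tau\cap O|\ge c_Oh^{n-k}$. By (4.1), $P_j(x_{j+1}\in O)\ge c_O\psi_j$ whenever $x_j\in B(z,L/4)$. Lévy's conditional Borel–Cantelli lemma shows that, almost surely on the event (5.1), $O$ is visited infinitely often.

Apply this to all such balls with rational centres and radii. Almost surely there is $z\in A^\star$ for which every point of $A_k^\star\cap B(z,L/2)$ is a limit point. Under the assumptions of (b), this set is infinite. Under those of (a), (2.1) remains true for every larger $L$, so we may assume $A\subset B(z,L/2)$. ∎

**Proof of Theorem 2.** Consider the cubes of Section 4.2 which contain $x_j$ for infinitely many $j$. Each of them meets $A^\star$. It suffices to fix $\mathcal Q$ and prove finite length almost surely on the event $\Omega_{\mathcal Q}$ that these cubes are exactly those of $\mathcal Q$. On this event $x_j\in G$ for all large $j$, and $x_j\in G^+$ infinitely often. In particular, every sufficiently late active step has $R_j>0$.

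*Case 1: finitely many long steps.* Choose a large $i$ with $x_i\in G^+$ such that no step from $i$ onwards is long. If $[i,j)$ is a run, Lemma 6(a) gives $|x_j-x_i|\le L/2$, so step $j$ is active and $[i,j]$ is a run. By induction $[i,\infty)$ is a run. It has finite length by Lemma 6(a).

*Case 2: infinitely many long steps.* We first make an estimate on the whole probability space. Let $i_1<i_2<\cdots$ be the long steps, with $i_m=\infty$ if there are fewer than $m$, and write $s_m=\tau_{i_m}$. For $m\ge2$, say that the $m$-th long step $j=i_m$ *fails* if one of the following holds:

1. $x_{j+1}\in\widetilde H_{\tau_j}$;
2. $R_j\ge s_{m-1}^{-\varepsilon}$ and

$$U_{\tau_j^{-\varepsilon}}(x_j,\tau_j)\ge2^{-\gamma}s_{m-1}^{\beta/2}V(\tau_j). \tag{5.2}$$

Work on the $\mathcal G_j$-measurable event that exactly $m-1$ long steps precede $j$, and recall that $\varepsilon\gamma=\delta/2$. By (4.2)–(4.4) and (3.1),

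$$P_j\big(j\text{ is long},\ x_{j+1}\in\widetilde H_{\tau_j}\big)\le C\omega_j\tau_j^{\delta/2-\delta}V(\tau_j)\le Cs_{m-1}^{-\delta/2}P_j(j\text{ is long}).$$

If (5.2) holds, then, because $\beta/2\ge\delta$,

$$P_j(R_j\ge s_{m-1}^{-\varepsilon})\le K\omega_js_{m-1}^{\delta/2}V(\tau_j)\le Cs_{m-1}^{-\delta/2}P_j(j\text{ is long}).$$

Summing over $j$ gives, on $\{i_{m-1}<\infty\}$,

$$P\big(\text{the $m$-th long step exists and fails}\mid\mathcal G_{i_{m-1}+1}\big)\le Cs_{m-1}^{-\delta/2}. \tag{5.3}$$

Let $F_m$ be the event that, for some $m'\ge m$, the $m'$-th long step exists and fails, and $s_{l+1}\ge2s_l$ for all $m\le l\le m'-2$. The last condition is $\mathcal G_{i_{m'-1}+1}$-measurable and implies $s_{m'-1}\ge2^{m'-m-1}s_{m-1}$. Since $s_{m-1}\ge\tau_{m-2}$, (5.3) gives

$$P(F_m)\le C\,\mathbb E\,\tau_{m-2}^{-\delta/2}\longrightarrow0.$$

By Fatou's lemma, almost surely there are arbitrarily large $m$ for which $F_m$ does not occur.

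Now take a trajectory in $\Omega_{\mathcal Q}$ with infinitely many long steps, and fix such an $m$, sufficiently large. The $m$-th long step does not fail. Suppose inductively that the long steps numbered $m,\dots,m'$ do not fail, and that $s_{l+1}\ge2s_l$ for $m\le l<m'$. Since $F_m$ does not occur, long step number $m'+1$ does not fail either. Write $i=i_{m'}$, $j=i_{m'+1}$ and $\tau=\tau_i$.

We have $x_{i+1}\in S_\tau\setminus\widetilde H_\tau$, so $x_{i+1}\in G^+$ and $x_{i+1}\notin H_\tau$. The induction of Case 1, now with Lemma 6(b), shows that $[i,j]$ is a run. Therefore

$$|x_j-x_{i+1}|\le\sum_{i<l<j}R_l\le1/\tau,\qquad\tau_j\ge2\tau,\qquad\tau_j^{-\varepsilon}\le1/\tau.$$

This completes the inductive step. Moreover, by the definition of $H_\tau$,

$$U_{\tau_j^{-\varepsilon}}(x_j,\tau_j)\ge U_{1/\tau}(x_j,\tau_j)\ge2^{-\gamma}U_{1/\tau}(x_{i+1},\tau_j)\ge2^{-\gamma}\tau^{\beta/2}V(\tau_j).$$

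So (5.2) holds, and since step $j$ does not fail, $R_j<\tau^{-\varepsilon}$. The length of the trajectory after step $i_m$ is thus at most

$$\sum_{m'\ge m}\big(s_{m'}^{-1}+s_{m'}^{-\varepsilon}\big),$$

which is finite because $s_{m'+1}\ge2s_{m'}$. ∎

**Proof of Theorem 3.** We start with a standard observation (cf. [11]): on every smooth function, the method almost surely samples every open ball in $A$. Otherwise, subtracting a large bump supported in that ball would produce a function on which the method fails with positive probability.

For an open ball $B$, let $\frac12B$ be the concentric ball of half the radius. Let $\chi_B$ be a smooth function with values in $[0,1]$ which is positive exactly on $B$ and equals $1$ on $\frac12B$. Start with $f_0=0$ and open balls $B_0,B_0'\subset A$ with disjoint closures.

Suppose that $f_m$ equals its minimum $y_m$ on two disjoint balls $B_m,B_m'$. In the run of the method on $f_m$, choose $t_m$ so that $B_m$ is sampled by time $t_m$ with probability at least $1-2^{-m}$. Among $2^m(t_m+1)$ disjoint balls in $B_m'$ there is one, $B_m''$, which is sampled by time $t_m$ with probability at most $2^{-m}$. Put

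$$f_{m+1}=f_m-c_m(\chi_{B_m}+\chi_{B_m''}),\qquad B_{m+1}=\tfrac12B_m'',\qquad B_{m+1}'=\tfrac12B_m,$$

where $c_m>0$ is so small that $\|f_{m+1}-f_m\|_{C^m}\le2^{-m}$. The limit $f$ is smooth. It equals $f_m$ outside $B_m\cup B_m''$, and $\{f<y_m\}=B_m\cup B_m''$.

We have $B_{m+2}\subset\frac12B_m$ and $B''_{m+1}\subset B_m$. So the balls $B_{2m}$ and $B_{2m+1}$ shrink to two distinct points, and these are exactly the global minima of $f$.

With the same seed, the method behaves identically on $f$ and $f_m$ up to and including its first sample in $B_m\cup B_m''$. With probability at least $1-2^{1-m}$ this sample lies in $B_m$, and for $f$ it is then the unique best point so far. By the Borel–Cantelli lemma, almost surely this happens for all large $m$. The corresponding times increase strictly, because the sets $\{f<y_m\}$ decrease and $B_m\cap B_{m+1}=\emptyset$. Hence both minima are limit points. ∎

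## 6. Grenade explosion method

We consider GEM [2] with one grenade, so the territory rule plays no role. Fix a number $N_q$ of pieces of shrapnel, an exponent $p\ge1$, and explosion lengths $L_t\in[2,L_{\max}]$.

Given $X_t=x$, each piece is generated independently as follows. Draw $r_1,\dots,r_n$ uniformly from $[-1,1]$ and $\eta$ uniformly from $(0,1)$, all independently. Put $Y_i=L_t\operatorname{sgn}(r_i)|r_i|^p$ and

$$W=\begin{cases}x+Y&\text{if }x+Y\in A,\\[3pt]x+\eta\left(\dfrac{x+Y}{\|x+Y\|_\infty}-x\right)&\text{otherwise}.\end{cases} \tag{6.1}$$

The best piece replaces the grenade if it is strictly better. We take $X_0$ in the interior of $A$, with $f(X_0)>0$.

**Theorem 4.** *For this method with $n\ge2$, each of the following statements holds almost surely.*

*(a) If $p=1$, $f$ is continuous and subanalytic, $A^\star\subset\operatorname{int}A$ and $\dim A^\star\le n-2$, then the trajectory has finite length.*

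*(b) If $p=1$ and $f(x)=(|x|^2-\frac14)^2$, then the set of limit points is the whole sphere $A^\star$.*

*(c) If $p>1$ and $f(x)=x_1^2$, then the set of limit points is the whole set $A^\star$.*

*(d) If $\eta$ is replaced in (6.1) by $\eta^a$ for a fixed $a>1$, then (a) holds with $n-1$ in place of $n-2$.*

*Proof.* The process stays in the interior of $A$. There $W$ has a density bounded below on $A$, and $|A^\star|=0$ in all four cases. Hence (M) holds.

Choose $0<y_0<\max f$. If $f(x)<y_0$ and $E\subset\{f<f(x)\}$, then

$$P(W\in E)\,P(f(W)\ge y_0)^{N_q-1}\le P(X_{t+1}\in E\mid X_t=x)\le N_qP(W\in E). \tag{6.2}$$

Since $P(f(W)\ge y_0)\ge c$, it suffices to examine one piece.

Let $p=1$, and take $y_0$ so small that $\{f\le y_0\}\subset\operatorname{int}A$. For $x$ in this set, $x+Y$ is uniform on a cube which contains $(1+c)A$ and is contained in $(1+L_{\max})A$. On the event $x+Y\notin A$, the point $b=(x+Y)/\|x+Y\|_\infty$ therefore has a density between two positive constants with respect to surface measure $dS$ on $\partial A$.

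For $w=x+\eta(b-x)$ and the outer normal $\nu(b)$,

$$dw=\eta^{n-1}\langle b-x,\nu(b)\rangle\,d\eta\,dS(b),\qquad\langle b-x,\nu(b)\rangle\asymp1,\qquad\eta\asymp|w-x|.$$

Thus the second line of (6.1) contributes a density comparable to $|w-x|^{1-n}$ on all of $A$. The first line contributes a bounded density. So (O$_{n-1}$) holds with $L=\operatorname{diam}A$, and Theorems 2 and 1 give (a) and (b).

The variable $\eta^a$ has density $a^{-1}s^{1/a-1}$. The same computation then gives the order $n-1/a>n-1$, which proves (d).

For (c), put $h=|x_1|$. If $|W_1|<h$, either line of (6.1) implies $\eta|Y_1|\le3(1+L_{\max})h$. Since $p>1$,

$$P(f(W)<f(x))\le Ch^{1/p}\,\mathbb E\,\eta^{-1/p}\le Ch^{1/p}.$$

Let $O\subset[-1,1]^{n-1}$ be an open ball. With probability at least $c_Oh^{1/p}$, $Y_1$ lies between $0$ and $-x_1$ and the remaining coordinates of $x+Y$ lie in $O$. By (6.2), each sufficiently late successful step lands in $[-1,1]\times O$ with conditional probability at least $c_O>0$. There are infinitely many successful steps, and the first coordinate tends to zero. Lévy's lemma, applied to all rational balls $O$, gives (c). ∎

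Thus for every exponent $p$ there is a polynomial on which this form of GEM never settles. For $p=1$ and interior solution sets of measure zero, an arbitrarily small change of exponent in the return rule removes all subanalytic examples.

Part (c) also shows that the upper bound in (2.1) cannot be dropped from Theorem 2. On $A-A$ the density of $Y$ is comparable to $\prod_i|z_i|^{1/p-1}\ge|z|^{-(n-n/p)}$. For $p>n$, the lower bound in (2.1) therefore holds with a constant $\kappa_t>0$ and an order greater than $n-1$, and yet the trajectory diverges.

## 7. Improving hit-and-run and the evolution strategy $(1+\lambda)$

Improving hit-and-run [15] chooses a uniform direction, and then a uniform point on the chord of $A$ through $x$ in that direction. The proposal density equals a constant times $|w-x|^{1-n}$ divided by the length of the chord. For interior solution sets of measure zero, this method satisfies (M) and (O$_{n-1}$) with $L=\operatorname{diam}A$, provided that it starts at a nonoptimal interior point. The conclusions of Theorem 4(a) and (b) therefore hold for it as well.

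Finally, consider the $(1+\lambda)$ strategy with conditionally independent isotropic Gaussian offspring, where offspring outside $A$ are discarded. Suppose that the step size stays in a fixed compact subinterval of $(0,\infty)$ and that the start is not optimal. Whatever the adaptation rule, the argument for (6.2) gives order $0$. Under the assumptions of Theorem 1 on $f$, almost surely every point of $A_k^\star$ is then a limit point. For example, on $f(x)=|x-z|^2|x+z|^2$ with $0\ne z\in A$, the strategy moves between the two minima forever.

Populations with several parents and GEM with several grenades are not covered by these results.

## References

[1] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005) 531–547.

[2] A. Ahrari, A.A. Atai, Grenade explosion method – a novel tool for optimization of multimodal functions, Appl. Soft Comput. 10 (2010) 1132–1140.

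[3] H. Attouch, J. Bolte, B.F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, Math. Program. 137 (2013) 91–129.

[4] E. Bierstone, P.D. Milman, Semianalytic and subanalytic sets, Publ. Math. IHÉS 67 (1988) 5–42.

[5] A. Gissler, Linear convergence of evolution strategies to local minima by coupling with quadratic models, arXiv:2611.32263, 2026.

[6] T. Glasmachers, Global convergence of the (1+1) evolution strategy to a critical point, Evol. Comput. 28 (2020) 27–53.

[7] X. He, On the convergence of the (1+1) evolution strategy with 1/5 success rule for smooth nonconvex optimization, arXiv:2612.24510, 2026.

[8] H. Hironaka, Resolution of singularities of an algebraic variety over a field of characteristic zero I, II, Ann. of Math. 79 (1964) 109–326.

[9] K. Kurdyka, On a subanalytic stratification satisfying a Whitney property with exponent 1, in: Real Algebraic Geometry, Lecture Notes in Math. 1524, Springer, 1992, 316–322.

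[10] F.J. Solis, R.J.-B. Wets, Minimization by random search techniques, Math. Oper. Res. 6 (1981) 19–30.

[11] C.P. Stephens, W. Baritompa, Global optimization requires global information, J. Optim. Theory Appl. 96 (1998) 575–588.

[12] V.B. Tadić, Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema, Stochastic Process. Appl. 125 (2015) 1715–1755.

[13] D. Tarłowski, Nonautonomous stochastic search for global minimum in continuous optimization, J. Math. Anal. Appl. 412 (2014) 631–645.

[14] S. Watanabe, Algebraic Geometry and Statistical Learning Theory, Cambridge University Press, 2009.

[15] Z.B. Zabinsky, R.L. Smith, J.F. McDonald, H.E. Romeijn, D.E. Kaufman, Improving hit-and-run for global optimization, J. Global Optim. 3 (1993) 171–192.

[16] A. Zhigljavsky, A. Žilinskas, Stochastic Global Optimization, Springer, 2008.

[17] Z. Zhou, J.C. Spall, Blind random search with noisy measurements: almost sure convergence and convergence rates, arXiv:2610.33302, 2026.
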